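\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\hL}{\widehat L}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\Ldiff}{\mathbb L^{2+}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
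\DeclareMathOperator{\sign}{sign}

\title{Unregularized Risk Minimization and\\ Conditional Probability Estimation in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the probability estimates of unregularized convex empirical risk minimization, for arbitrary distributions and for linear classes with finitely or countably many features. First, for the logistic and exponential losses, we show that all near-minimizers track a deterministic target on the span of the training sample: the expected squared errors at the sample sizes $1,2,4,8,\ldots$ sum to at most $70$. This bound involves no dimension, no norm, and no property of the distribution. It is sharp up to the constant even with one feature, and it cannot extend beyond the span. Secondly, the estimates converge if and only if the sample has rank $o(n)$. We identify their limit, which need not be the limit of population risk minimization: with decision stumps on $\Z^3$, one limit can be a perfect classifier and the other a coin flip. Lastly, we characterize the classes for which the two limits always agree.
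\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression and boosting estimate the probability of a label $y\in\{-1,+1\}$ by minimizing a convex risk over a linear class. Without regularization, the minimum may not exist and the weights may diverge. \citet{TDS} showed that the probability estimates behave much better than the weights. For any linear class, minimizing the population risk drives the estimates to a single model $\bar\eta$. In finite dimension, empirical risk minimization (ERM) does the same, at a norm-free rate whose constants depend on the class and the distribution.

Their question about ERM was posed for arbitrary classes, however, and several of their data sets have more features than examples. Two issues remain.

\begin{description}
\item[(Q1)] Does ERM select a single model in a quantitative sense that depends on neither the dimension nor the distribution? A rate is too much to ask for. Even with one feature, and at any sample size, one rare example can change the fit everywhere.
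\item[(Q2)] For which classes and distributions does ERM converge, and is its limit $\bar\eta$? In infinite dimension, neither the losses nor the probability estimates need obey a uniform law of large numbers.
\end{description}
We answer both. The variance of ERM can be large at any given sample size, but its total over all doublings of the sample is bounded by a universal constant. Convergence is decided by the rank of the sample, and the limit is in general different from $\bar\eta$.

\paragraph{Main results.}
Let $\cH$ be a finite or countable set of measurable functions $h:\cX\to[-1,1]$, and let $\mu$ be a probability measure on $\cZ:=\cX\times\{-1,+1\}$. An absolutely summable weighting $w\in L_1(\cH)$ gives the predictor $Hw:=\sum_h w[h]h$, and we put $(Aw)(x,y):=-y(Hw)(x)$. The class $\Ldiff$ consists of the nondecreasing, twice continuously differentiable losses with $\ell''>0$ and $\inf\ell=0$. It contains the logistic loss $\ln(1+e^r)$ and the exponential loss $e^r$. The conditional probability model of $w$ is
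\[
 \eta_w(x,y):=\phi\bigl(y(Hw)(x)\bigr),
 \qquad\text{where}\qquad
 \phi(r):=\frac{\ell'(r)}{\ell'(r)+\ell'(-r)}.
\]

Let $z_i=(x_i,y_i)$, $i\ge1$, be independent draws from $\mu$, and let $\hmu_n$ be the empirical measure of the first $n$. The population risk, the empirical risk, and their infima are
\[
 \cR(w):=\int\ell(Aw)\,d\mu,\qquad \hR_n(w):=\int\ell(Aw)\,d\hmu_n,\qquad
 \cR^*:=\inf_w\cR(w),\qquad \hL_n:=\inf_w\hR_n(w).
\]
The excess empirical risk is $\hE_n(w):=\hR_n(w)-\hL_n$.

Write $\Phi(x):=(h(x))_{h\in\cH}$ for the feature vector of $x$. The \emph{rank} of a set $C\subseteq\cX$ is the algebraic dimension of $\Span\Phi(C)$, and $r_n$ is the rank of $\{x_1,\ldots,x_n\}$. The \emph{spanned set} is
\[
 F_n:=\bigl\{x\in\cX:\ \Phi(x)\in\Span\{\Phi(x_1),\ldots,\Phi(x_n)\}\bigr\}.
\]
Our first theorem answers \textbf{(Q1)}.

\begin{theorem}
\label{thm:budget}
Let $\ell$ be the logistic or exponential loss, and let $\mu$ and $\cH$ be arbitrary. There are deterministic functions $\bar\eta_n:\cZ\to[0,1]$ and random variables $\xi_n=\xi_n(z_1,\ldots,z_n)\ge0$ such that, for all $w\in L_1(\cH)$,
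\begin{equation}
\label{eq:main}
 \int_{F_n}(\eta_w-\bar\eta_n)^2\,d\mu\ \le\ 8\,\hE_n(w)+\xi_n,
\end{equation}
and, for every sequence of sample sizes with $n_{k+1}\ge2n_k$,
\[
 \sum_k\E\xi_{n_k}\le70
 \qquad\text{and}\qquad
 \sum_k\int(\bar\eta_{n_{k+1}}-\bar\eta_{n_k})^2\,d\mu\le2.
\]
For the logistic loss, moreover, $\int\ln(1/\bar\eta_n)\,d\mu\le\cR^*$ for every $n$.
\end{theorem}

Thus $\E\xi_n\le\varepsilon$ for all but at most $70/\varepsilon$ powers of two. At each remaining size, two runs trained to convergence on independent samples have expected squared disagreement at most $4\varepsilon$ over the points spanned by both. This holds however they break ties and however badly the model is misspecified. The last assertion says that the common target is also accurate. For instance, it gives
\[
 \int_{F_n}\min\{B,\ell(Aw)\}\,d\mu\le\cR^*+e^B\sqrt{8\hE_n(w)+\xi_n}
 \qquad\text{for all } B>0 .
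\]

In finite dimension the restriction to $F_n$ can be dropped. The missing mass $\E\mu(F_n^c)=\E(r_{n+1}-r_n)$ is nonincreasing in $n$, so it is at most $d/(n+1)$ when $|\cH|=d$. Adding $\mu(F_n^c)$ to $\xi_n$ therefore gives the theorem on all of $\cX$, with $72$ in place of $70$, whenever $n_1\ge d$.

In general, neither the region in \eqref{eq:main} nor the summability can be improved.

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $\ell\in\Ldiff$, $\mu$, $\cH$, and a sample be given. There is a weighting $u$ such that, for every $w$, the weightings $w\pm tu$ have the same empirical risk as $w$, while $|\eta_{w+tu}-\eta_{w-tu}|\to1$ $\mu$-a.e.\ on $F_n^c$ as $t\to\infty$.
\item Let $\ell$ be the logistic or exponential loss, and let $\varepsilon_1,\ldots,\varepsilon_K\ge0$ sum to at most one. There is a problem with $|\cH|=1$ on which any deterministic $\bar\eta_n$ and any $\xi_n$ satisfying \eqref{eq:main} have $\E\xi_{2^k}\ge\varepsilon_k/4000$ for all $k\le K$.
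\end{enumerate}
\end{proposition}

We turn to \textbf{(Q2)}. Call $(w_n)_{n\ge1}$ an \emph{ERM sequence} if $\hE_n(w_n)\to0$. Say that \emph{ERM converges to $\eta$} if, almost surely, every ERM sequence has $\eta_{w_n}\to\eta$ in $L_1(\mu)$. Extend the risk to measurable $g:\cZ\to[0,1]$ by
\[
 \cR(g):=\int\Lambda(g)\,d\mu,
 \qquad \Lambda(p):=\ell\bigl(-\phi^{-1}(p)\bigr),\quad \Lambda(0):=\infty,\quad\Lambda(1):=0,
\]
so that $\cR(\eta_w)=\cR(w)$.

\begin{theorem}
\label{thm:limit}
Let $\ell\in\Ldiff$, $\mu$, and $\cH$ be arbitrary. There are a set $F_\infty\subseteq\cX$ and a function $\bar\eta_\infty:\cZ\to[0,1]$, both deterministic, with the following properties.
\begin{enumerate}
\item Almost surely, $r_n/n\to\mu(F_\infty^c)$, and two ERM sequences exist with $\int_{F_\infty^c}|\eta_{w_n}-\eta_{w_n'}|\,d\mu\to\mu(F_\infty^c)$.
\item Almost surely, every ERM sequence has $\int_{F_\infty}|\eta_{w_n}-\bar\eta_\infty|\,d\mu\to0$.
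\item Let $\cM$ consist of the functions which equal $1$ off $F_\infty$ and which, on $F_\infty$, are $L_1(\mu)$ limits of models $\eta_w$. Then $\bar\eta_\infty$ is the unique minimizer of $\cR$ over $\cM$, up to null sets.
\item Almost surely $\hL_n\to L_\infty:=\cR(\bar\eta_\infty)$, and
\begin{equation}
\label{eq:supinf}
 L_\infty=\sup_{C:\ \rank(C)<\infty}\ \inf_w\int_C\ell(Aw)\,d\mu .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:iff}
For every $\ell\in\Ldiff$, ERM converges if and only if $r_n/n\to0$ almost surely. If in addition $L_\infty=\cR^*$, then it converges to $\bar\eta$. For the logistic and exponential losses, these two conditions are also necessary for convergence to $\bar\eta$.
\end{corollary}

When ERM converges, $\bar\eta$ belongs to $\cM$. So if the two limits differ, the empirical one has strictly \emph{smaller} risk. The difference can be extreme.

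\paragraph{Illustrative example.}
Let $\cX=\Z^3$, and let $\cH$ be the decision stumps $x\mapsto\sign(x[j]-k)$ with $k\in\Z$, where $\sign(0)=1$. Give the origin mass $1/4$ and label $-1$. For each $k\ge0$, give each of
\[
 (k+1,k,k),\qquad(k,k+1,k),\qquad(k,k,k+1)
\]
mass $2^{-k-3}$ and label $(-1)^k$. (Configurations like this occur in multimarginal transport; see \citealp{GKZ}.)

The two labels have equal mass on every plane $x[j]=k$. Indeed, the signed mass is $-\frac14+\frac28=0$ for $k=0$, and $(-1)^{k-1}2^{-k-2}+2(-1)^k2^{-k-3}=0$ for $k\ge1$. Hence every stump is uncorrelated with the label. By Jensen's inequality $w=0$ minimizes $\cR$, and $\bar\eta\equiv1/2$.

On the other hand, the span of $\cH$ contains the indicator of every such plane. In any finite subset of the support, a point with a coordinate of maximal value is alone on the corresponding plane. The feature vectors of the support are therefore linearly independent, every sample is separable, and $L_\infty=0$. Since $\cX$ is countable, $r_n/n\to0$. By Theorem~\ref{thm:limit}, ERM converges to a model that gives the correct label probability one. Boosting on the population never leaves the origin, whereas boosting to convergence on samples has classification error tending to zero. Its convex risk stays at least $\ell(0)$ only because of very large errors on sets of vanishing mass.

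\paragraph{Convergence under every distribution.}
Call a distribution $\nu$ \emph{deceptive} if $\int yh(x)\,d\nu=0$ for all $h\in\cH$, and yet every finite sample from $\nu$ is almost surely separable, meaning that some $w$ has $y_i(Hw)(x_i)>0$ for all $i$. The example is deceptive. Apart from rank, this is the only obstruction.

\begin{theorem}
\label{thm:universal}
Let $\ell\in\Ldiff$ and $\cH$ be given, and let $\cX$ be a standard Borel space.
\begin{enumerate}
\item ERM converges under every $\mu$ if and only if the rank of $\cX$ is at most countable.
\item ERM converges to $\bar\eta$ under every $\mu$ if and only if, in addition, no distribution is deceptive.
\end{enumerate}
\end{theorem}

For instance, the rank is countable whenever each input has finitely many nonzero features, as with bags of words over an infinite vocabulary.

\paragraph{Generalization and agreement.}
The closest earlier results are the finite dimensional theorems of \citet{TDS} and \citet{T12}. Theorem~\ref{thm:budget} complements their distribution-dependent rates, and Corollary~\ref{cor:iff} replaces finite dimension by an exact condition for convergence of the estimates. Consistency theorems for boosting over infinite classes stop the algorithm early \citep{ZY,BT,T13}. \citet{QRZ} obtain norm-free and distribution-free excess log loss $O(d\ln(n)/n)$, but for an improper aggregation rule in dimension $d$. Our statements concern all near-minimizers at once. Off the span, a particular tie-breaking rule can still behave well \citep{MS}.

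Regarding variance, \citet{KPR} bound that of least squares over a well-specified convex class by the minimax rate of the class. \citet{Eaton} bound the disagreement of independent runs by the decrease in population risk when the \emph{model size} doubles. Section~\ref{sec:fitted} uses the same pattern of a midpoint inequality followed by a telescoping sum, but doubles the \emph{sample} instead. Their analysis starts from near-optimal population risk, which is not available for unregularized ERM \citep{HKL}. For us the pattern controls only the training points. The main new step, Lemma~\ref{lem:count}, carries this control to unseen points with no capacity assumption.

\paragraph{Outline.}
Section~\ref{sec:fitted} constructs the targets $\bar\eta_n$. Section~\ref{sec:span} proves Theorems~\ref{thm:budget} and~\ref{thm:limit}. The appendices contain the remaining proofs.

\paragraph{Basic notation.}
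A set $C\subseteq\cX$ is always measurable and is identified with $C\times\{-1,+1\}$, and $\mu_C$ is the restriction of $\mu$ to it. Put $\cR(w;\nu):=\int\ell(Aw)\,d\nu$ and $L_n:=\E\hL_n$, so that $0\le L_n\le\cR^*\le\ell(0)$. For $p\in[0,1]^n$ put $\hR_n(p):=\frac1n\sum_i\Lambda(p_i)$, and for $p\in\R^n$ put $\|p\|_n^2:=\frac1n\sum_ip_i^2$. In these expressions a function stands for its vector of values on the sample.

The link $\phi$ is a continuous increasing bijection from $\R$ to $(0,1)$ with $\phi(-r)=1-\phi(r)$, and $\Lambda:[0,1]\to[0,\infty]$ is continuous. Since $L_1(\cH)$ is separable, suprema of continuous functions of $w$ may be taken over a countable set. Conditions on ranks involve countably many minors and are measurable. Lastly, the coordinate functionals span the dual of any finite dimensional subspace of $\R^{\cH}$, so
\begin{equation}
\label{eq:separate}
 x\notin F_n\quad\Longrightarrow\quad\text{some $u\in L_1(\cH)$ has $(Hu)(x)=1$ and $Hu=0$ on $F_n$.}
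\end{equation}

\section{Fitted values: Constructing the targets $\bar\eta_n$}
\label{sec:fitted}

This section studies the probabilities that ERM assigns to its own training examples. They can move, or fluctuate, only by as much as the expected training risk $L_n$ increases.

\subsection{Warm-up: A single measure}

Call a pair $(\gamma,c)$ of nonnegative numbers \emph{admissible} for $\ell$ if
\begin{equation}
\label{eq:admissible}
 \bigl(\phi(r)-\phi(s)\bigr)^2\le\gamma+c\Bigl(\ell(r)+\ell(s)-2\ell\bigl(\tfrac{r+s}2\bigr)\Bigr)
 \qquad\text{for all }r,s\in\R.
\end{equation}

\begin{lemma}
\label{lem:admissible}
If $\ell\in\Ldiff$, then every $\gamma>0$ is part of an admissible pair. For the logistic and exponential losses, $(0,2)$ is admissible.
\end{lemma}

The proof is in Appendix~\ref{app:loss}. From now on $(\gamma,c)$ is any admissible pair. Integrating \eqref{eq:admissible} with $r=Av$ and $s=Aw$ against a probability measure $\nu$ gives
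\begin{equation}
\label{eq:midpoint}
 \int(\eta_v-\eta_w)^2\,d\nu\le\gamma+c\Bigl(\cR(v;\nu)+\cR(w;\nu)-2\inf_u\cR(u;\nu)\Bigr).
\end{equation}
This is the classical midpoint argument \citep{Csiszar}. Taking $\nu=\mu$ and $\gamma$ small shows that the models along all sequences minimizing $\cR$ have a common $L_2(\mu)$ limit. That limit is the model $\bar\eta$ of \citet{TDS}.

Now take $\nu=\hmu_n$, and let $P_n$ be the closure in $[0,1]^n$ of $\{(\eta_w(z_i))_{i\le n}:w\in L_1(\cH)\}$. By continuity, $\hR_n$ has minimum $\hL_n$ on the compact set $P_n$, and
\begin{equation}
\label{eq:sample}
 \|p-p'\|_n^2\le\gamma+c\bigl(\hR_n(p)+\hR_n(p')-2\hL_n\bigr)\qquad\text{for all }p,p'\in P_n.
\end{equation}
Letting $\gamma\downarrow0$ shows that the minimizer is unique.

\begin{definition}
The \emph{fitted values} $\hat p^n\in P_n$ minimize $\hR_n$. The \emph{target} is $\bar\eta_n(z):=\E[\hat p^n_1\mid z_1=z]$.
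\end{definition}

The vector $\hat p^n$ is measurable, being the limit along a minimizing sequence chosen from a countable dense set. By uniqueness, permuting the sample permutes its entries. Note that $\bar\eta_n$ need not sum to one over the two labels: where examples are memorized, it equals one for both.

\subsection{Nested samples}

\begin{lemma}
\label{lem:nested}
Let $\ell\in\Ldiff$ and $n\le N$ be given. Then $L_n\le L_N$, and
\begin{enumerate}
\item $\int(\bar\eta_N-\bar\eta_n)^2\,d\mu\le\E(\hat p^N_1-\hat p^n_1)^2\le\gamma+c(L_N-L_n)$;
\item $\E\|\hat p^n-\bar\eta_n\|_n^2=\E\bigl(\hat p^n_1-\bar\eta_n(z_1)\bigr)^2\le2\gamma+2c(L_{2n}-L_n)$.
\end{enumerate}
\end{lemma}

The monotonicity of $L_n$ is well known \citep{MMW}.

\begin{proof}
The vector $p:=(\hat p^N_1,\ldots,\hat p^N_n)$ lies in $P_n$, so $\hL_n\le\hR_n(p)$ and $\|p-\hat p^n\|_n^2\le\gamma+c(\hR_n(p)-\hL_n)$. By symmetry, $\E\hR_n(p)=\E\Lambda(\hat p^N_1)=L_N$. Taking expectations gives $L_n\le L_N$ and the second inequality of (i). The first is Jensen's inequality.

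For (ii), let $p'$ be the fitted value of $z_1$ in the sample $(z_1,z_{n+1},\ldots,z_{2n-1})$. Given $z_1$, the variables $\hat p^n_1$ and $p'$ are independent and identically distributed with mean $\bar\eta_n(z_1)$. Hence
\[
 2\E\bigl(\hat p^n_1-\bar\eta_n(z_1)\bigr)^2=\E(\hat p^n_1-p')^2
 \le2\E(\hat p^n_1-\hat p^{2n}_1)^2+2\E(p'-\hat p^{2n}_1)^2 .
\]
The last two expectations are equal by symmetry, and (i) bounds them.
\end{proof}

\section{Generalization and convergence via spanned and unspanned sets}
\label{sec:span}

It remains to pass from training points to new points. The class may shatter most of the sample at every $n$, so its usual capacity measures give nothing. We show that the \emph{spanned} part of the sample nevertheless has small capacity at almost every scale.

\paragraph{An example.}
Let $\cX$ be countable and let $\cH$ be the indicators of its points. Then $F_n$ is the set of observed points, $\mu(F_n^c)$ is the missing mass of \citet{Good}, and ERM returns label frequencies. A point of mass $p$ is typically unseen while $n\ll1/p$. Its estimate is noisy when $n\approx1/p$, and has variance $O(1/(np))$ afterwards. Over all powers of two it contributes $O(p)$ to the left side of \eqref{eq:main}, and these contributions sum to $O(1)$. In general, the role of $1/p$ is played by the time at which a point becomes spanned.

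\paragraph{Preliminaries.}
For a fresh draw $x$, define its \emph{spanning time} $T:=\inf\{t\ge0:x\in F_t\}$, which may be infinite. Call an index $i\le N$ \emph{redundant} if $\Phi(x_i)$ lies in the span of the other $N-1$ feature vectors. Let $E_N$ be the set of redundant indices. Let $I_N$ count the subsets of $E_N$, including the empty one, whose feature vectors are linearly independent. Put
\[
 \kappa_N:=\frac1N\,\E\ln I_N .
\]

\begin{lemma}
\label{lem:count}
Let $\chi(u):=u(2+\ln(1/u))$ for $0<u<1$, and $\chi(u):=0$ otherwise. Then $\kappa_N\le\E\chi(T/N)$. Consequently, $\sum_k\kappa_{N_k}\le4+2\ln2$ whenever $N_{k+1}\ge2N_k$ for all $k$.
\end{lemma}

\begin{proof}
Delete $x_i$ from the infinite sequence $x_1,x_2,\ldots$, and let $T_i$ be the least $t$ such that the first $t$ remaining feature vectors span $\Phi(x_i)$. Then $T_i$ has the law of $T$, and $i\in E_N$ exactly when $T_i<N$.

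Define $W_t:=\Span\{\Phi(x_j):j\in E_N,\ j\le t\}$. For $i\in E_N$, let $\tau_i$ be the least $t\ge0$ with $\Phi(x_i)\in W_t$. We claim that
\begin{equation}
\label{eq:tau}
 \tau_i\le\min\{i,T_i\}.
\end{equation}
Clearly $\tau_i\le i$. If $T_i<i$, write $\Phi(x_i)=\sum_{j\le T_i}a_j\Phi(x_j)$. Solving this relation for $\Phi(x_j)$ shows that every $j$ with $a_j\ne0$ is redundant. Thus $\Phi(x_i)\in W_{T_i}$, as claimed.

Let $B:=\{i\in E_N:\tau_i=i\}$, so that $\dim W_t=|\{i\in B:i\le t\}|$. If $S\subseteq E_N$ is linearly independent, then $\tau_i\ge1$ on $S$, and
\[
 |\{i\in S:\tau_i\le t\}|\le|\{i\in B:i\le t\}|\qquad\text{for every }t.
\]
Multiply by $\ln((t+1)/t)$ and sum over $1\le t<N$ to obtain
\[
 \sum_{i\in S}\ln(N/\tau_i)\le Q:=\sum_{i\in B}\ln(N/i),
 \qquad\text{that is,}\qquad 1\le e^Q\prod_{i\in S}\frac{\tau_i}N .
\]
Summing over $S$ gives $I_N\le e^Q\prod_{i\in E_N}(1+\tau_i/N)$. By \eqref{eq:tau}, each $i\in B$ has $i\le T_i<N$, and so
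\[
 \ln I_N\le\sum_{i=1}^N\one[T_i<N]\Bigl(\one[i\le T_i]\ln\frac Ni+\frac{T_i}N\Bigr).
\]
Now take expectations term by term and use $t!\ge(t/e)^t$:
\[
 \E\ln I_N\le\E\Bigl[\one[T<N]\Bigl(\ln\frac{N^T}{T!}+T\Bigr)\Bigr]\le N\,\E\chi(T/N).
\]

For the last assertion, fix $T$. The ratios $T/N_k$ that lie in $(0,1)$ are, in decreasing order, at most $1,\frac12,\frac14,\ldots$. Since $u(2+\ln(1/u))$ increases on $(0,1]$,
\[
 \sum_k\chi(T/N_k)\le\sum_{j\ge0}2^{-j}(2+j\ln2)=4+2\ln2.\qedhere
\]
\end{proof}

To connect independent sets with probability estimates, fix a measurable $g:\cZ\to[0,1]$ and define $U^\pm_{w,t}:=\{z:\pm(\eta_w(z)-g(z))>t\}$. Then
\begin{equation}
\label{eq:layers}
 \bigl(\eta_w(z)-g(z)\bigr)^2=\int_0^12t\,\bigl(\one[z\in U^+_{w,t}]+\one[z\in U^-_{w,t}]\bigr)\,dt.
\end{equation}

\begin{lemma}
\label{lem:shatter}
Fix $t$ and a sign. If the sets $U^\pm_{w,t}$, $w\in L_1(\cH)$, shatter a finite family $(z_i)_{i\in S}$, then the vectors $(\Phi(x_i))_{i\in S}$ are linearly independent.
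\end{lemma}

\begin{proof}
Suppose $\sum_{i\in S}a_iy_i\Phi(x_i)=0$ with $a\ne0$. Let $w$ pick out $\{i:a_i>0\}$ and let $w'$ pick out $\{i:a_i<0\}$. Since $\phi$ is increasing, the numbers $a_iy_i(H(w-w'))(x_i)$ with $a_i\ne0$ are nonzero and have the same sign. But they sum to zero, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

The next lemma uses the symmetrization of \citet{VC}, restricted to redundant examples. It also uses the lemma of \citet{Pajor}: a family of subsets of a finite set shatters at least as many sets as it has members.

\begin{lemma}
\label{lem:transfer}
For every deterministic measurable $g:\cZ\to[0,1]$,
\[
 \E\sup_w\Bigl[\int_{F_n}(\eta_w-g)^2\,d\mu-2\|\eta_w-g\|_n^2\Bigr]\le10\,\kappa_{2n}.
\]
\end{lemma}

\begin{proof}
Put $f_w:=(\eta_w-g)^2\ge0$. Given the first $n$ examples, $\int_{F_n}f_w\,d\mu$ is the conditional mean of $\frac1n\sum_{i=n+1}^{2n}f_w(z_i)\one[x_i\in F_n]$. If $n<i\le2n$ and $x_i\in F_n$, then $i\in E_{2n}$. By Jensen's inequality, the expectation in the lemma is therefore at most
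\begin{equation}
\label{eq:sym}
 \frac1n\,\E\sup_w\sum_{i\in E_{2n}}s_if_w(z_i),
\end{equation}
where $s_i=-2$ for $i\le n$ and $s_i=1$ for $i>n$. Redundancy does not depend on the order of the examples. Hence \eqref{eq:sym} is unchanged if we swap $s_i$ and $s_{n+i}$ with probability $1/2$, independently for each $i\le n$.

Condition on $z_1,\ldots,z_{2n}$. Every fixed $D\subseteq\{1,\ldots,2n\}$ has $\E_s\exp(\frac25\sum_{i\in D}s_i)\le1$, because each pair $\{i,n+i\}$ contributes a factor $1$, $e^{-2/5}$, or $(e^{2/5}+e^{-4/5})/2<1$. Thus the maximum of $\sum_{i\in D}s_i$ over $m$ such sets has expectation at most $\frac52\ln m$.

For a fixed $t$ and sign, Lemma~\ref{lem:shatter} and Pajor's lemma show that the set $\{i\in E_{2n}:z_i\in U^\pm_{w,t}\}$ takes at most $I_{2n}$ values as $w$ varies. By \eqref{eq:layers},
\[
 \E_s\sup_w\sum_{i\in E_{2n}}s_if_w(z_i)\le\int_0^12t\cdot2\cdot\tfrac52\ln I_{2n}\,dt=5\ln I_{2n}.
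\]
So \eqref{eq:sym} is at most $\frac5n\E\ln I_{2n}=10\kappa_{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $\zeta_n$ be the supremum in Lemma~\ref{lem:transfer} for $g=\bar\eta_n$, and set $\xi_n:=4\|\hat p^n-\bar\eta_n\|_n^2+\zeta_n$. By \eqref{eq:sample}, every $w$ satisfies
\begin{equation}
\label{eq:general}
 \int_{F_n}(\eta_w-\bar\eta_n)^2\,d\mu
 \le2\|\eta_w-\bar\eta_n\|_n^2+\zeta_n
 \le4\|\eta_w-\hat p^n\|_n^2+\xi_n
 \le4\gamma+4c\,\hE_n(w)+\xi_n .
\end{equation}
Lemmas~\ref{lem:nested}(ii) and~\ref{lem:transfer} give
\begin{equation}
\label{eq:generalxi}
 \E\xi_n\le8\gamma+8c(L_{2n}-L_n)+10\kappa_{2n}.
\end{equation}
Take $(\gamma,c)=(0,2)$. Then \eqref{eq:general} is \eqref{eq:main}, and letting $\hE_n(w)\to0$ shows that $\xi_n\ge0$. The sequence $L_n$ is nondecreasing within $[0,1]$, and $2n_k\le n_{k+1}$. With Lemma~\ref{lem:count}, this yields
\[
 \sum_k\E\xi_{n_k}\le16+10(4+2\ln2)<70.
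\]
The second sum in the theorem telescopes by Lemma~\ref{lem:nested}(i). For the logistic loss, $\Lambda(p)=\ln(1/p)$ is convex, so $\cR(\bar\eta_n)\le\E\Lambda(\hat p^n_1)=L_n\le\cR^*$.
\end{proof}

Inequalities \eqref{eq:general} and \eqref{eq:generalxi} hold for every $\ell\in\Ldiff$. Choosing $\gamma=\varepsilon/24$ shows that the number of powers of two with $4\gamma+\E\xi_n>\varepsilon$ is bounded in terms of $\ell$ and $\varepsilon$ alone.

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{sec:limit}

Sets of finite rank are closed under finite unions. Choose such sets $C_1\subseteq C_2\subseteq\cdots$ whose masses increase to the supremum over all sets of finite rank, and put $F_\infty:=\bigcup_jC_j$. By maximality,
\begin{equation}
\label{eq:maximal}
 \mu(C\setminus F_\infty)=0\qquad\text{whenever }\rank(C)<\infty.
\end{equation}
Apply this to the set spanned by the examples other than $x_i$. It follows that, almost surely, no index $i$ with $x_i\notin F_\infty$ is ever redundant. By \eqref{eq:separate}, the predictions at these examples can be set freely without changing those at the other examples.

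We need one fact about finite rank, proved in Appendix~\ref{app:limit}. The example of Section~\ref{sec:intro} shows that it fails in infinite rank.

\begin{lemma}
\label{lem:finite}
If $C$ has finite rank and $\eta_{w_j}\to g$ $\mu$-a.e.\ on $C$, then $\inf_w\cR(w;\mu_C)\le\int_C\Lambda(g)\,d\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Part (i).} Almost surely, for all $n$ and $j$,
\[
 n\,\hmu_n(F_\infty^c)\le r_n\le\rank(C_j)+n\,\hmu_n(C_j^c).
\]
The strong law of large numbers gives $r_n/n\to\mu(F_\infty^c)$. By \eqref{eq:maximal}, $F_\infty^c\subseteq F_n^c$ up to a null set. So the two sequences are obtained by applying Proposition~\ref{prop:sharp}(i) to each term of any ERM sequence.

\emph{The limit of the fitted values.} For now, define $L_\infty:=\lim_nL_n$. Lemma~\ref{lem:nested}, with $\gamma$ arbitrarily small, shows that $\bar\eta_n$ has a limit $\bar\eta_\infty$ in $L_2(\mu)$, and that $\hat p^N_i\to\bar\eta_\infty(z_i)$ in mean square for each $i$. Along a subsequence, this convergence holds almost surely for all $i$. Fatou's lemma then gives $\cR(\bar\eta_\infty)\le L_\infty$.

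Call a measurable $g:\cZ\to[0,1]$ \emph{attainable} if, almost surely, $(g(z_i))_{i\le n}\in P_n$ for every $n$. (A similar closure appears in \citealp{Talagrand}.) Since $P_n$ is closed, $\bar\eta_\infty$ is attainable. For any attainable $g$, taking expectations in $\hL_n\le\hR_n(g)$ and in \eqref{eq:sample} gives
\[
 L_n\le\cR(g)\qquad\text{and}\qquad\E\bigl(g(z_1)-\hat p^n_1\bigr)^2\le\gamma+c\bigl(\cR(g)-L_n\bigr).
\]
Let $n\to\infty$ and then $\gamma\downarrow0$. We find that $\cR(\bar\eta_\infty)=L_\infty$, and that $\bar\eta_\infty$ is the unique attainable function of least risk.

\emph{Part (ii).} Split the sample into blocks of size $m$. The minimal total loss of the sample is at least the sum of the minimal total losses of its complete blocks. By the strong law, $\liminf_n\hL_n\ge L_m$ almost surely, for every $m$. Also $\hL_n\le\hR_n(\bar\eta_\infty)\to L_\infty$. Hence $\hL_n\to L_\infty$ almost surely. By \eqref{eq:sample},
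\[
 \|\eta_w-\bar\eta_\infty\|_n^2\le\gamma+c\bigl(\hE_n(w)+\hR_n(\bar\eta_\infty)-\hL_n\bigr),
\]
so, almost surely, $\|\eta_{w_n}-\bar\eta_\infty\|_n\to0$ for every ERM sequence.

Take $g=\bar\eta_\infty$ in \eqref{eq:layers}. For fixed $j$, $t$, and sign, the sets $C_j\cap U^\pm_{w,t}$ have VC dimension at most $\rank(C_j)$ by Lemma~\ref{lem:shatter}. Their empirical measures therefore converge uniformly, almost surely, over a countable dense set of $w$ \citep{VC}. By Fubini's theorem, this holds almost surely for a.e.\ $t$ at once. Integrating over $t$ gives
\[
 \sup_w\Bigl|\int_{C_j}(\eta_w-\bar\eta_\infty)^2\,d(\mu-\hmu_n)\Bigr|\to0\qquad\text{almost surely.}
\]
Thus every ERM sequence converges to $\bar\eta_\infty$ in $L_2(\mu_{C_j})$ for each $j$. Since $\mu(F_\infty\setminus C_j)\to0$, part (ii) follows.

\emph{Part (iii).} Every $g\in\cM$ is attainable. Indeed, choose models converging to $g$ a.e.\ on $F_\infty$, and then send the margins of the sample points outside $F_\infty$ to infinity. By (ii), changing $\bar\eta_\infty$ to $1$ off $F_\infty$ produces an element of $\cM$, and this does not increase the risk. By uniqueness among attainable functions, that element is $\bar\eta_\infty$ itself, and it is the only minimizer over $\cM$.

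\emph{Part (iv).} Only \eqref{eq:supinf} remains. If $C$ has finite rank, then (ii), \eqref{eq:maximal}, and Lemma~\ref{lem:finite} give $\inf_w\cR(w;\mu_C)\le\cR(\bar\eta_\infty)=L_\infty$.

Conversely, fix $w$ and $j$. If no sample point lies in $F_\infty\setminus C_j$, then fitting the points outside $F_\infty$ freely shows that $\hL_n\le\int_{C_j}\ell(Aw)\,d\hmu_n$. In every case $\hL_n\le\ell(0)$. Hence
\[
 L_n\le\cR(w;\mu_{C_j})+n\,\ell(0)\,\mu(F_\infty\setminus C_j).
\]
Take the infimum over $w$, let $j\to\infty$, and then let $n\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett and Traskin(2007)]{BT}
P.~L. Bartlett and M.~Traskin.
AdaBoost is consistent.
\emph{JMLR}, 8:2347--2368, 2007.

\bibitem[Csisz\'ar(1975)]{Csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{The Annals of Probability}, 3:146--158, 1975.

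\bibitem[Dud\'ik et~al.(2022)]{DST}
M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky.
Convex analysis at infinity: An introduction to astral space.
arXiv:2205.03260, 2022.

\bibitem[Eaton et~al.(2026)]{Eaton}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~Sengupta, and J.~Sorrell.
Model agreement via anchoring.
arXiv:2602.23360, 2026.

\bibitem[Gladkov et~al.(2022)]{GKZ}
N.~A. Gladkov, A.~V. Kolesnikov, and A.~P. Zimin.
The multistochastic Monge--Kantorovich problem.
\emph{J. Math. Anal. Appl.}, 506(2), 2022.

\bibitem[Good(1953)]{Good}
I.~J. Good.
The population frequencies of species and the estimation of population parameters.
\emph{Biometrika}, 40:237--264, 1953.

\bibitem[Hazan et~al.(2014)]{HKL}
E.~Hazan, T.~Koren, and K.~Y. Levy.
Logistic regression: Tight bounds for stochastic and online optimization.
In \emph{COLT}, 2014.

\bibitem[Kechris(1995)]{Kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
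Springer, 1995.

\bibitem[Kur et~al.(2023)]{KPR}
G.~Kur, E.~Putterman, and A.~Rakhlin.
On the variance, admissibility, and stability of empirical risk minimization.
arXiv:2305.18508, 2023.

\bibitem[Mak et~al.(1999)]{MMW}
W.-K. Mak, D.~P. Morton, and R.~K. Wood.
Monte Carlo bounding techniques for determining solution quality in stochastic programs.
\emph{Operations Research Letters}, 24:47--56, 1999.

\bibitem[M\"ucke and Steinwart(2019)]{MS}
N.~M\"ucke and I.~Steinwart.
Empirical risk minimization in the interpolating regime with application to neural network learning.
arXiv:1905.10686, 2019.

\bibitem[Mycielski(1964)]{Mycielski}
J.~Mycielski.
Independent sets in topological algebras.
\emph{Fundamenta Mathematicae}, 55:139--147, 1964.

\bibitem[Pajor(1985)]{Pajor}
A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem[Qian et~al.(2024)]{QRZ}
J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy.
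Refined risk bounds for unbounded losses via transductive priors.
arXiv:2410.21621, 2024.

\bibitem[Talagrand(1996)]{Talagrand}
M.~Talagrand.
The Glivenko--Cantelli problem, ten years later.
\emph{Journal of Theoretical Probability}, 9:371--384, 1996.

\bibitem[Telgarsky(2012)]{T12}
M.~Telgarsky.
Statistical consistency of finite-dimensional unregularized linear classification.
arXiv:1206.3072, 2012.

\bibitem[Telgarsky(2013)]{T13}
M.~Telgarsky.
Boosting with the logistic loss is consistent.
In \emph{COLT}, 2013.

\bibitem[Telgarsky et~al.(2015)]{TDS}
M.~Telgarsky, M.~Dud\'ik, and R.~Schapire.
Convex risk minimization and conditional probability estimation.
In \emph{COLT}, 2015. arXiv:1506.04513.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

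\bibitem[Zhang and Yu(2005)]{ZY}
T.~Zhang and B.~Yu.
Boosting with early stopping: Convergence and consistency.
\emph{The Annals of Statistics}, 33:1538--1579, 2005.

\end{thebibliography}

\appendix

\section{Properties of the losses}
\label{app:loss}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Put $J(r,s):=\ell(r)+\ell(s)-2\ell(\frac{r+s}2)$. This is positive for $r\ne s$. Since $\ell'$ is increasing, $J(r,s)$ grows when the interval between $r$ and $s$ is enlarged.

We may assume $0<\gamma<1$. Set $t:=\sqrt\gamma/3$. If $\phi(s)-\phi(r)>3t$, then
\[
 J(r,s)\ge\min_{p\in[0,1-3t]}J\bigl(\phi^{-1}(p+t),\phi^{-1}(p+2t)\bigr)=:m,
\]
and $m>0$ by continuity. Since $|\phi(r)-\phi(s)|\le1$, the pair $(\gamma,1/m)$ is admissible.

For the logistic loss, write $\phi(r)=\sin^2\alpha$ and $\phi(s)=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2)$. Then
\[
 e^{-J(r,s)/2}=\frac{1+e^{(r+s)/2}}{\sqrt{(1+e^r)(1+e^s)}}=\cos(\alpha-\beta).
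\]
Hence $J(r,s)\ge\sin^2(\alpha-\beta)\ge\sin^2(\alpha-\beta)\sin^2(\alpha+\beta)=(\phi(r)-\phi(s))^2$.

For the exponential loss, $J(r,s)=(e^{r/2}-e^{s/2})^2$, and $\phi(r)=u^4/(1+u^4)$ with $u=e^{r/2}$. The derivative of the latter in $u$ is
\[
 \frac{4u^3}{(1+u^4)^2}\le\frac{1+3u^4}{(1+u^4)^2}\le\frac98<\sqrt2.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\emph{Part (i).} The weightings $u$ with $Hu=0$ on $F_n$ form a closed subspace of $L_1(\cH)$. Let $(u_j)_{j\ge1}$ be dense in its unit ball, and put $u:=\sum_j2^{-j}\theta_ju_j$ with the $\theta_j$ independent and uniform on $[0,1]$. For each $x\notin F_n$, \eqref{eq:separate} shows that some $(Hu_j)(x)$ is nonzero, so $(Hu)(x)\ne0$ almost surely. By Fubini's theorem, some realization of $u$ has $Hu\ne0$ $\mu$-a.e.\ on $F_n^c$. This $u$ has both properties.

\emph{Part (ii).} Let $\cX=[0,1]$ with the single feature $h(x)=x$. For a large $M$ depending on $K$, put $a_k:=M^{2(k-K)-1}$ and $b_k:=M^{2(k-K)}$. Thus $a_1<b_1<a_2<\cdots<b_K=1$, with consecutive ratios $M$. Give $(a_k,+1)$ mass $(\varepsilon_k+2^{-k})/4$, give $(b_k,-1)$ mass $2^{-k-1}$, and put the remaining mass on $(0,+1)$. Fix $k$, let $n=2^k$, and consider two events.

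The first is that the sample contains $b_k$. It has probability at least $1-e^{-1/2}>1/20$. On this event, any $w$ with $\hE_n(w)\le1$ has $wb_k\le\ell(wb_k)\le n\hR_n(w)\le2n$. Hence $\eta_w(a_k,1)\le\phi(2^{K+1}/M)\le0.6$ for large $M$.

The second is that the sample contains $a_k$ but none of $b_k,\ldots,b_K$. It has probability at least $(1-2^{-k})^n(1-e^{-1/4})\ge(1-e^{-1/4})/4>1/20$. On this event, all negative examples have $x_i\le a_k/M$. With $t:=\phi^{-1}(0.9)$, the derivative of the empirical risk therefore satisfies
\[
 n\,\hR_n'(t/a_k)\le-a_k\ell'(-t)+n\,\frac{a_k}M\,\ell'(t/M)<0
\]
for large $M$. By convexity, every $w$ with small enough $\hE_n(w)$ has $w>t/a_k$, and so $\eta_w(a_k,1)\ge0.9$.

On both events $F_n=\cX$. The number $\bar\eta_n(a_k,1)$ is at distance at least $0.15$ from one of the intervals $[0,0.6]$ and $[0.9,1]$. Let $\hE_n(w)\to0$ in \eqref{eq:main}. This gives $\xi_n\ge0$ always, and $\xi_n\ge(0.15)^2\varepsilon_k/4$ on the corresponding event. Thus $\E\xi_n\ge\varepsilon_k/4000$. \qed

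\section{Proof of Lemma~\ref{lem:finite} and Corollary~\ref{cor:iff}}
\label{app:limit}

The first proof removes directions of divergence one at a time, a standard device developed at length by \citet{DST}.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
We induct on the dimension of $V:=\{Aw:w\in L_1(\cH)\}\subseteq L_\infty(\mu_C)$, which is finite. Assume that $\int_C\Lambda(g)\,d\mu<\infty$. Then $Aw_j\to f$ a.e.\ on $C$, where $f:=-\phi^{-1}(g)$ takes values in $[-\infty,\infty)$.

If $(Aw_j)$ has a bounded subsequence in $V$, then $f=Aw$ for some $w$, and we are done. This covers dimension zero. Otherwise, a subsequence of $Aw_j/\|Aw_j\|$ converges in $V$ to some $Au\ne0$. Since $f<\infty$, we have $Au\le0$ a.e.\ on $C$. Let $C':=\{x\in C:(Hu)(x)=0\}$. By dominated convergence, $\cR(w+tu;\mu_C)\to\cR(w;\mu_{C'})$ as $t\to\infty$, for every $w$. Restriction to $C'$ annihilates $Au$ and so lowers the dimension. By induction,
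\[
 \inf_w\cR(w;\mu_C)\le\inf_w\cR(w;\mu_{C'})\le\int_{C'}\Lambda(g)\,d\mu\le\int_C\Lambda(g)\,d\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The first assertion follows from parts (i) and (ii) of Theorem~\ref{thm:limit}. Assume from now on that $\mu(F_\infty)=1$, so that ERM converges to $\bar\eta_\infty$. Choose $w_j$ with $\cR(w_j)\to\cR^*$ and $\eta_{w_j}\to\bar\eta$ a.e. Then $\bar\eta\in\cM$, and $\cR(\bar\eta)\le\cR^*$ by Fatou's lemma. If $L_\infty=\cR^*$, part (iii) gives $\bar\eta=\bar\eta_\infty$.

Conversely, suppose that $\bar\eta=\bar\eta_\infty$. We must show that $\cR^*\le L_\infty$. Let $f:=\lim_jAw_j\in[-\infty,\infty)$ and $G(t):=\int\ell(tf)\,d\mu$ for $t>0$, so that $G(1)=L_\infty$.

For the exponential loss and $t<1$, the functions $e^{tAw_j}$ are bounded in $L_{1/t}(\mu)$, hence uniformly integrable. With Jensen's inequality, this gives $\cR^*\le\lim_j\cR(tw_j)=G(t)\le G(1)^t$. Now let $t\uparrow1$.

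For the logistic loss, $r\mapsto\ell(tr)-t\ell(r)$ is continuous and vanishes at $\pm\infty$. By bounded convergence, $\cR(tw_j)-t\cR(w_j)\to G(t)-tG(1)$. Since $\cR(tw_j)\ge\cR^*$, we obtain
\begin{equation}
\label{eq:scaling}
 G(t)-G(1)\ge(1-t)(\cR^*-L_\infty).
\end{equation}
The function $G$ is differentiable, because $|r\ell'(tr)|\le\ell(r)+1/t$ and $\ell(f)$ is integrable. It is minimized at $t=1$, because $G(t)$ is the risk of $\lim_j\eta_{tw_j}\in\cM$. So $G'(1)=0$. Dividing \eqref{eq:scaling} by $1-t$ and letting $t\uparrow1$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}

\emph{Part (i).} If $\cX$ has countable rank, then it is an increasing union of sets of finite rank. So $\mu(F_\infty)=1$ for every $\mu$, and ERM converges.

If the rank is uncountable, we adapt the construction of \citet{Mycielski}. Give $\cX$ a Polish topology that has the same Borel sets and makes $\Phi$ continuous \citep[Theorem 13.11]{Kechris}. By second countability, the union of all open sets of countable rank has countable rank. Its complement $K$ is thus closed and nonempty, and every nonempty relatively open subset of $K$ has infinite rank.

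Given finitely many such subsets, we can successively choose a point in each so that the feature vectors are linearly independent. Independence is an open condition. So each subset can be shrunk to a nonempty relatively open set of arbitrarily small diameter, with closure inside the original, in such a way that \emph{every} choice of one point from each is independent. Start from $K$ and repeat this step, each time listing every current set twice and letting the diameters tend to zero. The result is a continuous injection of $\{0,1\}^{\mathbb N}$ into $K$ whose image has linearly independent feature vectors. Under the image of the uniform measure, with any labels, $r_n=n$ almost surely. By Corollary~\ref{cor:iff}, ERM does not converge.

\emph{Part (ii).} By part (i), we may assume that the rank is countable. A deceptive distribution has $\bar\eta\equiv1/2$ by Jensen's inequality, and $\bar\eta_\infty=1$ a.e.\ because $L_\infty=0$. This proves necessity.

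For sufficiency, suppose that no distribution is deceptive, and fix $\mu$. By Corollary~\ref{cor:iff}, it is enough to prove $L_\infty\ge\cR^*$. Call an integrable $q\ge0$ \emph{decorrelating} for a finite measure $\nu$ if $\int q(x,y)\,yh(x)\,d\nu=0$ for all $h\in\cH$. The duality theorem of \citet[Section 2.2]{TDS} provides, for every such $\nu$, a decorrelating $\bar q$ with
\begin{equation}
\label{eq:dual}
 \inf_w\cR(w;\nu)=-\int\ell^*(\bar q)\,d\nu ,
\end{equation}
where $\ell^*$ is the convex conjugate of $\ell$. Note that $\ell^*(0)=0$ and $\ell^*\ge-\ell(0)$.

Call $q$ \emph{simple} if it is decorrelating for $\mu$ and vanishes outside a set of finite rank. We claim that every nonzero $q$ that is decorrelating for $\mu$ dominates a nonzero simple function. Let $\nu$ be the probability measure proportional to $q\,d\mu$. As $\nu$ is not deceptive, a sample of some size $n$ is inseparable with positive probability. Such a sample has minimal logistic risk at least $(\ln2)/n$. By \eqref{eq:supinf} for $\nu$ and the logistic loss, some set $C$ of finite rank has positive infimal logistic risk under $\nu_C$. Let $s$ be the corresponding solution of \eqref{eq:dual}. It is nonzero, and it takes values in $[0,1]$, the domain of the logistic conjugate. Then $qs\one_C$ proves the claim.

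Return to the given loss, and let $\bar q$ solve \eqref{eq:dual} for $\mu$. Choose simple functions $q_1,q_2,\ldots$ with $q_j\le\bar q-\sum_{i<j}q_i$, each having at least half the supremum of the integrals possible at its step. These integrals tend to zero. So the remainder $\bar q-\sum_jq_j$, which is decorrelating, dominates no nonzero simple function. By the claim it vanishes, and $Q_J:=\sum_{j\le J}q_j$ increases to $\bar q$ a.e.

Each $Q_J$ vanishes outside some set $C$ of finite rank. Fenchel's inequality gives $\cR(w;\mu_C)\ge-\int\ell^*(Q_J)\,d\mu$ for every $w$, so $L_\infty\ge-\int\ell^*(Q_J)\,d\mu$ by \eqref{eq:supinf}. The closed convex function $\ell^*$ is continuous on $[0,\bar q(z)]$ for a.e.\ $z$, and $-\ell(0)\le\ell^*(Q_J)\le\max\{0,\ell^*(\bar q)\}$. Dominated convergence now gives $L_\infty\ge-\int\ell^*(\bar q)\,d\mu=\cR^*$. \qed

\end{document}
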